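# A GRID PARITY PROOF OF THE VALUE-RESPONSE DIMENSION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural surrogates for two-stage robust optimization often compress a scenario before combining it with a first-stage decision. The value-response dimension theorem limits this compression, for both exact and approximate surrogates. Its original proof cites invariance of domain and the Borsuk–Ulam theorem. This note proves the full statement without citing either. Starting from the vertices of a cubical grid, one parity rule selects edges, then squares, and so on. A short induction shows that the rule leads to two antipodal scenarios with the same code, which gives both bounds. The only facts used from analysis are compactness and the intermediate value theorem. The proof needs no triangulation, general-position argument, path following, homology group, or cochain product. The theorem is also shown to imply Borsuk–Ulam, so the argument is compared with the known proofs of that result.

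## 1 INTRODUCTION

A planner who commits to a decision $x$, observes a scenario $\xi$, and then chooses a recourse action $y$ faces the two-stage robust problem

$$\min_{x\in X}\max_{\xi\in\Xi}Q(x,\xi),\qquad Q(x,\xi)=\min_{y\in Y(x,\xi)}c(x,\xi,y). \tag{1}$$

Learning-augmented solvers approximate $Q$ by a network that encodes $x$ and $\xi$ separately (Dumouchelle et al., 2024). Theorem 1 of *Conditional Set Decoder for Learning-Augmented Column-and-Constraint Generation* (Anonymous, 2027), called the source paper below, gives the cost of this design. If the values distinguish an $r$-parameter family of scenarios, an exact surrogate needs $r$ continuous scenario coordinates. With fewer coordinates, its error has an explicit lower bound.

The source paper derives the first claim from invariance of domain and the second from Borsuk–Ulam. The first citation is easy to remove, because one antipodal collision yields both claims. The second contains the real difficulty. A simpler complete proof therefore needs a simpler way to produce the collision.

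The contributions of this note are:

- A one-line recursion on grid cells that locates the collision, verified by a single induction.
- A self-contained proof of both parts of the theorem, with the original hypotheses and constant.
- A short reduction showing that any proof of the theorem also proves Borsuk–Ulam.

## 2 RELATED WORK

**Lower bounds for continuous encoders.** Turning an antipodal collision into an error bound is a standard step in nonlinear approximation (DeVore et al., 1989). Related obstructions apply to set encoders (Wagstaff et al., 2022; Syed et al., 2026). It is also classical that such a collision rules out continuous injections into a lower dimension. This note keeps these steps, including the source paper's triangle inequality, and changes how the collision is obtained.

**Parity proofs of Borsuk–Ulam.** The usual elementary proofs of Borsuk's theorem (1933) go through the labeling lemmas of Tucker and Fan (Fan, 1952; Freund & Todd, 1981; Prescott & Su, 2005). Others follow the zeros of a piecewise-linear map (Meyerson & Wright, 1979; Bárány, 1980). Matoušek (2003) presents both routes. Djaljapayan (2026) uses a related parity count on cube faces, defined through generic linear subspaces, to prove Norine's antipodal-coloring theorem. The double count over nested hemispheres used below is the one in Fan's proof. The objects being counted are different.

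**Chains and cochains.** The closest cubical work is the method of Lebesgue and Lusternik–Schnirelmann, presented by Ivanov (2020, Sections 1 and 5). It repeatedly splits a chain and passes to a boundary. Ivanov (2020, Sections 7–8) also gives a proof using products of cubical cochains. Splitting a symmetric cycle into antipodal halves underlies the index of Yang (1954), and related algebra appears in Walker (1983) and Wu & Yang (2026).

In algebraic language, each step of the recursion below is the connecting map of the cohomological transfer sequence of a double cover; see Hatcher (2002, Section 2.B) for the homological version. That operation is classical. The simplification is to choose the $k$th splitting by the sign of the $k$th coordinate of the given map, so that the resulting cells themselves locate its zeros. I know of no earlier proof in this form, although I cannot exclude that it is folklore.

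## 3 PRELIMINARIES

### 3.1 Separately encoded surrogates

Fix decisions $A=\{x^1,\dots,x^m\}$ and a scenario family $U\subseteq\Xi$. The *value response* of a scenario is

$$\mathcal R_A(\xi)=\big(Q(x^1,\xi),\dots,Q(x^m,\xi)\big).$$

A *separate surrogate of scenario dimension $d$* is a function on $A\times U$ of the form

$$\widehat Q(x,\xi)=G\big(E_x(x),E_\xi(\xi)\big),\qquad E_\xi:U\to\mathbb R^d\ \text{continuous}. \tag{2}$$

The maps $G$ and $E_x$ are arbitrary.

### 3.2 Grid cells

For $d\ge0$, consider the surface of a cube and its coordinate sections:

$$S=\{(u_0,\dots,u_d):\|u\|_\infty=1\},\qquad S_k=\{u\in S:u_i=0\text{ for all }i>k\}.$$

Thus $S_0$ consists of two points and $S_d=S$.

Fix an integer $N\ge1$. A *cell* is a subset of $S$ that is a product of $d+1$ factors, each a point $\{j/N\}$ or an interval $[j/N,(j+1)/N]$ with $j\in\mathbb Z$. It is a *$k$-cell* if exactly $k$ factors are intervals. Replacing one interval by one of its endpoints gives a *facet*.

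Every cell $C$ has a factor $\{1\}$ or $\{-1\}$, because its center lies in $S$. Hence $C\ne-C$, and the cells fall into *antipodal pairs*. A $k$-cell is *upper* if it lies in $S_k\cap\{u_k\ge0\}$.

For a set $P$ of $(k-1)$-cells, write $-P=\{-F:F\in P\}$ and

$$\delta P=\{\,k\text{-cells with an odd number of facets in }P\,\}. \tag{3}$$

## 4 MOTIVATION

The goal is the following result of the source paper.

**Theorem 1 (Value-response dimension).** *Let $\Omega\subseteq\mathbb R^r$ be nonempty and open, and let $h:\Omega\to U\subseteq\Xi$ be a homeomorphism for which $\mathcal R_A\circ h$ is injective. Let $\widehat Q$ be a separate surrogate of scenario dimension $d$.*

*(i) If $\widehat Q=Q$ on $A\times U$, then $d\ge r$.*

*(ii) Let $\rho>0$ and $\overline B_\rho(a_0)\subseteq\Omega$, and put*

$$\gamma_\rho=\inf_{\|s\|_2=\rho}\big\|\mathcal R_A(h(a_0+s))-\mathcal R_A(h(a_0-s))\big\|_\infty .$$

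*If $d<r$, then the supremum of $|\widehat Q-Q|$ over $A\times h(\partial B_\rho(a_0))$ is at least $\gamma_\rho/2$.*

Both parts follow once two antipodal scenarios share a code. The difference of their codes is an *odd* map, meaning that $g(-u)=-g(u)$. The task is therefore to find a zero of a continuous odd map $g:S\to\mathbb R^d$.

The case $d=2$ suggests the method. Mark the grid edges along which $g_1$ changes sign. Every square has an even number of marked edges. If an odd number of these have $g_2$ positive, then an odd number have $g_2$ negative, so both coordinates change sign on that square. The next section repeats this step in every dimension and handles ties.

## 5 THE PARITY RECURSION

### 5.1 Selecting cells

Let $g=(g_1,\dots,g_d):S\to\mathbb R^d$ be continuous and odd. For $1\le k\le d$, choose from every antipodal pair of $(k-1)$-cells exactly one member with $g_k\ge0$ at its center, and call it *positive*. Oddness makes this possible, and ties are broken arbitrarily. Define

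$$M_0=\{\text{all 0-cells}\},\qquad M_k=\delta\,\{\text{positive cells of }M_{k-1}\}. \tag{4}$$

### 5.2 Locating a collision

**Lemma 2 (Selected cells).** *For $0\le k\le d$:*

*(a) $M_k=-M_k$ and $\delta M_k=\varnothing$;*

*(b) on every cell of $M_k$, each of $g_1,\dots,g_k$ has a zero;*

*(c) the number $n_k$ of antipodal pairs of $M_k$ lying in $S_k$ is odd.*

In particular, $M_d$ is nonempty, so some cell contains a zero of each coordinate of $g$. Refining the grid gives a common zero. Appendix A.1 proves the lemma and Theorem 1 in full.

## 6 COMPARISON WITH EARLIER PROOFS

Proposition 3 in Appendix A.2 derives Borsuk–Ulam from Theorem 1 in a few lines. The relevant baseline is therefore the source paper's reduction together with any known proof of Borsuk–Ulam. Table 1 lists the main routes.

Table 1: Ingredients of earlier proofs that the present proof does not need.

| Route | Ingredients removed |
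|---|---|
| Tucker–Fan labelings | Fine symmetric triangulations aligned with hemispheres; analysis of label patterns on simplices; in constructive versions, a graph of paths |
| Piecewise-linear homotopy | Triangulations; treatment of degeneracy; structure of the zero curves |
| Lebesgue–Lusternik–Schnirelmann chains | Intersection counts certifying that chains stay nonzero; passage from coverings to maps |
| Cubical cochain products | Construction of the product and its Leibniz rule |
| Homology or chain maps | A chain complex on the target; an induced equivariant chain map; exactness arguments |
| Integration (Carbery, 2012) | Smooth approximation; differential forms and Stokes' theorem |

Fan's proof is the nearest in structure. It specifies a class of simplices, the alternating ones, and proves a local identity: absent complementary edges, a simplex is alternating exactly when it has an odd number of positive alternating facets. Equation (4) makes the corresponding identity a definition. There are then no label patterns to analyze, and the cells need not be simplices, so an ordinary grid suffices. The single equation $\delta P=\delta(-P)$ supplies both the symmetry and the sign change needed to continue the induction.

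## 7 CONCLUSION

Both value-response bounds follow from one parity recursion on the surface of a cube. The proof consists of three incidence facts about a grid, one induction, and a limit. It establishes the antipodal collision directly, so none of the work is left to a cited topological theorem.

## A PROOFS

### A.1 Proof of Theorem 1

**Three grid facts.** Let $1\le k\le d$.

**(G1)** *$\delta\delta P=\varnothing$ for every set $P$ of $(k-1)$-cells.*

A $(k-1)$-cell inside a $(k+1)$-cell $D$ arises by collapsing two intervals, in either order, so it lies in exactly two facets of $D$. Sum, over the facets $C$ of $D$, the number of facets of $C$ in $P$. The total is even, so an even number of the summands are odd.

**(G2)** *Each antipodal pair of $k$-cells in $S_k$ has exactly one upper member.*

Among positions $0,\dots,k$, such a cell has $k$ intervals and one factor $\{\pm1\}$. Its factor in position $k$ is therefore not $\{0\}$, and no factor contains numbers of both signs.

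**(G3)** *A $(k-1)$-cell $F$ is a facet of an odd number of upper $k$-cells if and only if $F\subseteq S_{k-1}$.*

If $F\not\subseteq S_k$, the number is zero. Otherwise $F$ has two point factors among positions $0,\dots,k$, at least one of them $\{\pm1\}$. It is a facet of exactly two $k$-cells in $S_k$: if both points are $\pm1$, widen either one inward; if only one is, widen the other in either direction. When $F\subseteq S_{k-1}$, the widened factor is the $\{0\}$ in position $k$, and exactly one of the two cells is upper. When $F\not\subseteq S_{k-1}$, the two cells share a point with $u_k\ne0$, so both or neither are upper.

**Proof of Lemma 2.** For $k=0$, the vertex set is symmetric, every edge has two endpoints, (b) is vacuous, and $n_0=1$.

Assume the lemma for $k-1$. Let $P$ be the set of positive cells of $M_{k-1}$, so that $M_k=\delta P$ and $M_{k-1}$ is the disjoint union of $P$ and $-P$. Since $\delta M_{k-1}=\varnothing$, every $k$-cell has an even number of facets in this union. Hence

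$$M_k=\delta P=\delta(-P). \tag{5}$$

(a) By symmetry of the grid, $-M_k=\delta(-P)=M_k$. By (G1), $\delta M_k=\delta\delta P=\varnothing$.

(b) By (5), a cell $C\in M_k$ has a facet in $P$ and a facet in $-P$. At their centers, $g_k\ge0$ and $g_k\le0$ respectively. Since $C$ is convex, the intermediate value theorem gives a zero of $g_k$ in $C$. Each of $g_1,\dots,g_{k-1}$ already has a zero on either facet.

(c) Count modulo 2 the pairs $(F,C)$ in which $F\in P$ is a facet of an upper $k$-cell $C$. Counting by $C$ gives the number of upper cells in $M_k$, which is $n_k$ by (G2). Counting by $F$ gives, by (G3), the number of cells of $P$ in $S_{k-1}$, which is $n_{k-1}$. Thus $n_k\equiv n_{k-1}\equiv1\pmod 2$. □

**Every continuous odd map $g:S\to\mathbb R^d$ has a zero.** For each $N$, Lemma 2 with $k=d$ gives a cell $C_N$ on which each $g_i$ has a zero. By compactness, a subsequence of the centers converges to some $u^\star\in S$. The diameters of the cells tend to zero, so $u^\star$ is a limit of zeros of each $g_i$. By continuity, $g(u^\star)=0$.

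**The two bounds.** Suppose $d<r$, and take any ball $\overline B_\rho(a_0)\subseteq\Omega$ with $\rho>0$. One exists because $\Omega$ is nonempty and open. Regard $\mathbb R^{d+1}$ as a coordinate subspace of $\mathbb R^r$, and for $u\in S$ put

$$\xi(u)=h\big(a_0+\rho u/\|u\|_2\big),\qquad g(u)=E_\xi(\xi(u))-E_\xi(\xi(-u)).$$

The map $g$ is continuous and odd, so it has a zero $u^\star$. The scenarios $\xi^\pm=\xi(\pm u^\star)$ have the same code, and therefore

$$\widehat Q(x,\xi^+)=\widehat Q(x,\xi^-)\qquad\text{for all }x\in A. \tag{6}$$

If $\widehat Q=Q$, then (6) says that $\mathcal R_A\circ h$ takes the same value at the distinct points $a_0\pm\rho u^\star/\|u^\star\|_2$. This contradicts injectivity and proves (i).

For (ii), let $\epsilon$ be the supremum of $|\widehat Q-Q|$ over $A\times h(\partial B_\rho(a_0))$. The definition of $\gamma_\rho$, equation (6), and the triangle inequality give

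$$\gamma_\rho\le\max_{x\in A}\big|Q(x,\xi^+)-Q(x,\xi^-)\big|\le2\epsilon .$$

This completes the proof of Theorem 1. □

### A.2 The converse reduction

The next statement is used only to justify the comparison in Section 6.

**Proposition 3 (Recovering Borsuk–Ulam).** *Theorem 1(ii) implies that, for $d\ge1$, every continuous map $f$ from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ satisfies $f(s)=f(-s)$ for some $s$.*

*Proof.* Otherwise $\eta=\min_{\|s\|_2=1}\|f(s)-f(-s)\|_\infty$ is positive. Put $r=d+1$, and extend $f$ continuously to $\mathbb R^r$ by $f(ts)=tf(s)$ for $t\ge0$. Take $\Xi=[-2,2]^r$ and $\Omega=U=(-2,2)^r$, with $h$ the identity, $a_0=0$, and $\rho=1$. Let $A$ be the standard basis of $\mathbb R^{d+r}$, and define

$$Q(x,\xi)=x^\top\big(f(\xi),\ \eta\xi/4\big),\qquad \widehat Q(x,\xi)=x^\top\big(f(\xi),\ 0\big).$$

The function $Q$ has the form (1), with a single feasible recourse action. Its response $\mathcal R_A(\xi)=(f(\xi),\eta\xi/4)$ is injective, and $\gamma_1\ge\eta$. The surrogate $\widehat Q$ has scenario dimension $d<r$, yet its error on $A\times\partial B_1(0)$ is at most $\eta/4<\gamma_1/2$. This contradicts Theorem 1(ii). □
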